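# Separating $n^{(3/4-o(1))n^4}$ facets of the quadratic assignment polytope in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.**
For all sufficiently large $n$, we construct an explicit family of $n^{(3/4-o(1))n^4}$ facets of the quadratic assignment polytope of order $n$, and we solve its separation problem exactly in polynomial time. After a polynomial preprocessing that depends only on $n$, a most violated member is found with $n^{4+o(1)}$ arithmetic operations, which is almost linear in the number of variables. The relaxation defined by the family has an extended formulation of polynomial size. The constant $3/4$ cannot be increased.

**Key words:** quadratic assignment problem, polytope, facets, separation problem, extended formulation.

## 1. Introduction, notations

The quadratic assignment problem asks for a permutation matrix $x=(x_{ij})$ of order $n$ minimizing a given quadratic function. It becomes linear once a variable $y_{ij\,hk}\equiv y_{hk\,ij}$ is introduced for each product $x_{ij}x_{hk}$ with $i\ne h$ and $j\ne k$. The convex hull of the resulting $n!$ points $(x,y)$ is the quadratic assignment polytope $P_n$. A cutting plane method needs families of facets of $P_n$ that are large and easy to separate. We ask how far these two requirements are compatible.

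The dimension and the affine hull of $P_n$ are determined by Padberg and Rijal (1996), by Jünger and Kaibel (2001a) and by Billionnet, Elloumi and Faye. The last authors also give a family of $2^{n+O(\log n)}$ inequalities inducing facets, and find its most violated member in $O(n^6)$ time. This is the result we improve.

Jünger and Kaibel (2001b) introduce the box inequalities. Blanchard, Elloumi, Faye and Wicker (2003) propose another large family and prove that its separation problem is NP-complete. Aurora and Mehta (2014) give facets indexed by matchings. Aurora and Tiwary (2020) add a further family of this kind. They also prove that membership testing is coNP-complete for three of the known families, and give exponential lower bounds on the extension complexity of the corresponding relaxations. On the computational side, Hou, Nguyen and Toh (2026) strengthen semidefinite bounds by aggregated product inequalities. To our knowledge, each explicit family of facets in the literature has at most $n^{O(n)}$ members, and those with a known polynomial exact separation algorithm have $2^{O(n)}$ members.

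In this paper we construct, for $n$ large enough, a family of $n^{(3/4-o(1))n^4}$ facets (Theorem 2). After preprocessing, we separate it with $n^{4+o(1)}$ arithmetic operations (Theorem 3). A standard volume argument shows that no family of facets has a larger leading exponent (Proposition 3). Section 3 proves a lifting theorem: a single explicit affine map sends all vertices of moderate size of a succinctly described polyhedron to facets of $P_n$. Since the map is affine, separation reduces to linear optimization over these vertices. Section 4 chooses them so that this optimization splits into independent sorting problems.

Several ingredients come from earlier work.

- The inequalities $\ell(\ell-1)\ge0$, with $\ell$ an integral affine function, are those of Boros and Hammer (1993). They also underlie the facets of Jünger and Kaibel (2001b) and of Aurora and Mehta (2014).
- Castillo and Ferroni (2026) obtain 0/1 polytopes with many facets by lifting the staircase triangulation of a cube and storing the heights in a few binary coordinates. We use this idea for a dilated cube.
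- The induced matchings of Lemma 3 are the simplest case of a construction of Alon, Moitra and Sudakov (2011, Section 2.2).
- Lemma 4 recovers a symbol from disjoint parity checks, as in majority-logic decoding (Massey 1963).
- The interchangeable rows and columns in Lemma 1 are used in the spirit of the clones of Balas and Fischetti (1993).

We use the following notations. Logarithms are to base 2 and $[n]=\{1,\dots,n\}$. A *cell* is an element of $[n]^2$ and a *line* is a row or a column. A *matching* is a set of cells no two of which share a line, and a *pair* is a matching of two cells. Sets of cells, including permutations, are identified with their 0/1 vectors. The unit vectors are denoted $\mathbf 1_v$.

A *quadratic* is a polynomial of degree at most 2. Polynomials in the cell variables are always reduced by $x_e^2=x_e$, and by $x_ex_{e'}=0$ for distinct cells sharing a line. Replacing $x_ex_{e'}$ by $y_{ee'}$ identifies these quadratics with the affine functions of $(x,y)$.

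For an integer $t$, put $T(t)=t(t-1)/2$. Then $T(t)\ge0$, with equality exactly for $t\in\{0,1\}$. Moreover:

- $T(t+t')=T(t)+T(t')+tt'$;
- $T(t)\ge T(t')$ if $|t|\ge t'\ge0$;
- $T(ct)\ge c^2T(t)$ if $c\ge1$ and $t\ge0$.

## 2. Results on cubes, polynomials and circuits

We collect here the standard facts needed later.

**RESULT 1** (staircase triangulation, Freudenthal 1942).
If $Y\in[0,1]^d$ and $Y_{v_1}\ge\dots\ge Y_{v_d}$, then $Y$ is a convex combination of the points $\mathbf 1_{v_1}+\dots+\mathbf 1_{v_t}$, $0\le t\le d$.

**RESULT 2** (interpolation).

(a) A quadratic vanishing at all points $o+r+r'$ with $r,r'\in\{0,r_1,\dots,r_d\}$ vanishes on $o+\operatorname{span}(r_1,\dots,r_d)$.

(b) A multilinear quadratic vanishing on a Hamming ball of radius 2 of the cube is zero.

(c) Suppose the variables of a multilinear quadratic are divided into classes, and it is symmetric within each class. Then it agrees on the cube with a quadratic in the class sums.

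**RESULT 3** (see Arora and Barak 2009, Chapter 6).
On inputs of a given length at most $t$, a fixed algorithm running in time $t$ is simulated by a circuit of $t^{O(1)}$ NAND gates. This circuit can be built in time $t^{O(1)}$.

**RESULT 4** (Bárány and Füredi 1988, Carl and Pajor 1988).
There is an absolute constant $C$ such that the convex hull of $N>d$ points of the Euclidean unit ball of $\mathbb R^d$ has volume at most $\big(C\sqrt{\log(1+N/d)}/d\big)^d$.

## 3. An explicit lifting to the quadratic assignment polytope

The first lemma allows us to work with small matchings instead of permutations.

**LEMMA 1.**
Suppose $n-m'\ge2w+14$. Let $E$ be a set of off-diagonal cells of $[m']^2$. Let $f$ be a quadratic in the cells of $E$, nonnegative on the matchings contained in $E$, with $f(\emptyset)>0$. Let $\mathcal T$ be a family of matchings in $E$, each of at most $w$ cells, on which $f$ vanishes. Assume that:

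(i) every quadratic in the cells of $E$ that vanishes on $\mathcal T$ is a multiple of $f$;

(ii) for every set $J$ of at most four lines, an affine function of the cells of $E$ avoiding $J$ is zero if it vanishes on all members of $\mathcal T$ avoiding $J$.

Then $f\ge0$ induces a facet of $P_n$.

**PROOF.**
Call a line *spare* if its index exceeds $m'$. Call a permutation *good* if its intersection with $E$ belongs to $\mathcal T$. Throughout, $\varphi$ is a matching of at most four cells outside $[m']^2$, and $\Pi_\varphi$ is the set of permutations containing $\varphi$. Each cell of $\varphi$ uses at most one non-spare line.

We start with a completion property. Let $A\in\mathcal T$, and let $B$ consist of at most two cells of $[m']^2\setminus E$, with $A\cup B\cup\varphi$ a matching. Let $\Delta$ be the set of diagonal cells of $[m']^2$ sharing no line with this matching. Let $\Delta'\subseteq\Delta$ omit at most two cells.

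The matching $A\cup B\cup\Delta'\cup\varphi$ leaves uncovered at most $2w+10$ non-spare rows and at least $2w+10$ spare rows, and likewise for columns. Match the uncovered non-spare lines with spare ones, and match the remaining spare lines among themselves. Thus:

$$A\cup B\cup\Delta'\ \text{ is the trace on }[m']^2\text{ of a good member of }\Pi_\varphi.\tag{1}$$

We prove the following claim successively for $d=0,1,2$. *Let $|\varphi|\le4-2d$, and let $g$ have degree at most $d$ and vanish on the good members of $\Pi_\varphi$. Then on $\Pi_\varphi$ the function $g$ is zero if $d\le1$, and a multiple of $f$ if $d=2$.*

By (ii), applied to the constant 1, any four lines are avoided by some member of $\mathcal T$. Together with (1), this settles $d=0$.

Let $d\ge1$. Let $c,c'$ be spare columns unused by $\varphi$, and let $\tilde g$ be obtained from $g$ by exchanging them. The exchange preserves goodness, and every monomial of $g-\tilde g$ contains a cell of column $c$ or $c'$. For distinct unused rows $i,i'$, put $\varphi'=\varphi\cup\{(i,c),(i',c')\}$. On $\Pi_{\varphi'}$ the function $g-\tilde g$ has degree at most $d-1$, so it vanishes by induction. Hence $g$ is invariant on $\Pi_\varphi$ under permutations of the unused spare columns. The same holds for rows.

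Average $g$ over the permutations of the $t$ unused spare columns. For an unused row $i$, put $u_i=1-\sum_{j\le m'}x_{ij}$. The averaging replaces $x_{ic}x_{i'c'}$ by $u_iu_{i'}/(t(t-1))$, and a single spare factor $x_{ic}$ by $u_i/t$. Do the same for rows. It follows that $g$ agrees on $\Pi_\varphi$ with a polynomial $\bar g$ of degree at most $d$ in the cells of $[m']^2$ avoiding the lines of $\varphi$. By (1) and Result 2(b), applied to the cells of $\Delta$,

$$\bar g(A\cup B)=0\quad\text{for all }A,B\text{ as above.}$$

If $d=1$, take $B=\emptyset$. By (ii), the constant term and the coefficients on $E$ vanish. Next take $B=\{e\}$, with $A$ avoiding the lines of $e$ and $\varphi$. This shows that the other coefficients vanish.

If $d=2$, then $\varphi=\emptyset$. Write

$$\bar g=g_E+\sum_{e\notin E}x_e\lambda_e+\sum_{e,e'\notin E}\gamma_{ee'}x_ex_{e'},$$

where $g_E$ involves only cells of $E$, and $\lambda_e$ is affine in the cells of $E$ sharing no line with $e$. Taking $B=\emptyset$ shows, by (i), that $g_E$ is a multiple of $f$. Taking $B=\{e\}$ gives $\lambda_e=0$ by (ii). Taking $B=\{e,e'\}$ gives $\gamma_{ee'}=0$. The claim is proved.

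Finally, $f\ge0$ is valid and is strict at the identity permutation. By the case $d=2$, the affine functions on $P_n$ vanishing on its face are the multiples of $f$. So this face is a facet. □

**LEMMA 2.**
Let $\alpha\ge1$ be an integer, $G=2^\alpha$ and $W=40(\alpha+1)G$. Consider a vector $a$ of $121(\alpha+1)$ weighted binary variables, in the following classes:

- for $0\le i\le\alpha$, class $i$ has 21 variables of weight $G+2^i$;
- class $*$ has $100(\alpha+1)$ variables of weight $G$.

Let $\omega(a)$ be the total weight of $a$. For an integer $t$ with $W-G\le t<2W+G$, put $X_t=\{a:\omega(a)\in\{t,t+1\}\}$.

(a) Fix the values of at most four variables. An affine function of the others that vanishes on the corresponding points of $X_t$ is zero.

(b) A quadratic vanishing on $X_t$ agrees on the cube with a multiple of $T(\omega(a)-t)$.

**PROOF.**
The weight is a linear function of the vector $\nu$ of class sums. Let $t'\in\{t,t+1\}$. Put $\nu_\alpha=10$, and choose $\nu_i\in\{10,11\}$ for $i<\alpha$ so that $\sum_{i<\alpha}\nu_i2^i\equiv t'\pmod G$. The value $\nu_*$ giving total weight $t'$ is then an integer between $18(\alpha+1)-1$ and $80(\alpha+1)+1$. So every coordinate of $\nu$ is at least 10 away from 0 and from the size of its class.

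The vectors

$$r_i=2\cdot\mathbf 1_i-\mathbf 1_{i+1}-\mathbf 1_*\quad(0\le i<\alpha),\qquad r_\alpha=\mathbf 1_\alpha-2\cdot\mathbf 1_*$$

form a basis of the vectors of weight zero. For $r,r'\in\{0,r_0,\dots,r_\alpha\}$, the vector $\nu+r+r'$ is at least 6 away from the bounds. It is therefore attained whatever four variables are fixed, with both values occurring among the free variables of each class. By Result 2(a), a quadratic in the class sums vanishing at all these points vanishes on both hyperplanes of weights $t$ and $t+1$.

(a) Exchanging a free 0 and a free 1 in a class shows that the coefficients are constant on each class. The function is thus affine in the class sums. It vanishes on two parallel hyperplanes, so it is zero.

(b) Take the quadratic multilinear. Exchanging two variables $a_1,a_2$ of one class changes it by $(a_1-a_2)\lambda$, with $\lambda$ affine in the other variables. Part (a), with $a_1=1$ and $a_2=0$, gives $\lambda=0$. By Result 2(c), we have a quadratic in the class sums. It vanishes on both hyperplanes, so it is a multiple of the product of their equations. □

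**DEFINITION 1.**
Let $m\le n$ and let $E_0$ be the set of off-diagonal cells of $[m]^2$, called *main* cells. A *test* is a couple $(A,D)$, where $A\subseteq E_0$ is a matching and $D\ge0$ is an integer. A set $\mathcal A$ of tests is *$b$-encoded* if the following two conditions hold.

- It contains $(A,0)$ whenever $|A|\le1$, and all its tests satisfy $|A|\le b$.
- We are given affine functions $\rho(x,z)$ and $\delta(z)$ with integer coefficients, of absolute value at most $2^b$ for $x\in\{0,1\}^{E_0}$ and $z\in\{0,1\}^b$. A couple $(A,D)$, with $A$ a matching and $D$ an integer, belongs to $\mathcal A$ if and only if some $z$ satisfies $\rho(A,z)=0$ and $\delta(z)=D$.

Such a $z$ *certifies* the test. Complementing some coordinates of $z$, we assume that $z=0$ certifies $(\emptyset,0)$.

For a real vector $Q$ indexed by the pairs in $E_0$, write $Q(x)=\sum Q_{ee'}x_ex_{e'}$. We call $Q$ *admissible* if $\sum|Q_{ee'}|\le2^b$ and $Q$ is a vertex of the polyhedron

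$$\{Q:\ Q(A)\le T(D)\ \text{ for all }(A,D)\in\mathcal A\}.$$

**DEFINITION 2.**
Let $\mathcal A$ be $b$-encoded, with

$$b\ge\max(20,\log n),\qquad n-m\ge1300\,b.\tag{2}$$

Put $K=2^{b+2}$ and $\Lambda=T(K)$. Apply Lemma 2 with $\alpha=2b+7$, so that $G=8K^2$. Among the cells $(m+2i-1,m+2i)$, $1\le i\le300b$, choose the following $244b+978$ distinct *auxiliary* cells:

- two *heavy* cells $h,h'$ and seven *idle* cells;
- $b$ *counters*;
- $b+1$ *certificate* cells, whose variables are $z_1,\dots,z_b,\zeta$;
- $121(\alpha+1)$ *absorbers*, whose variables form the vector $a$ of Lemma 2.

Let $E$ consist of the main and auxiliary cells. An auxiliary cell shares no line with another cell of $E$. The main, heavy and idle cells are called *counted*. Let $S$ be the sum of their variables, and let $N$ be the sum of the counter variables. Put

$$\beta=2+N-S,\qquad R=\delta(z)+K(x_h+x_{h'}-\zeta)+8K\rho(x,z),\qquad \ell=R+\omega(a)-W\beta,$$

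$$f_0=T(\ell)+\Lambda(\beta N-x_hx_{h'}),\qquad f_Q=f_0-Q(x).$$

On 0/1 points we have $|R|\le3K^2<G$. Note that $f_0$ does not depend on $Q$. The points with $\beta=0$ will carry the tests. Those with $\beta\in\{1,2\}$ will determine most of the auxiliary coefficients.

**PROPOSITION 1.**
If $Q$ is admissible, then $f_Q\ge0$ on all matchings in $E$.

**PROOF.**
We always have $Q(x)\le2^b\le\Lambda$.

1) Suppose $\beta\ge1$. It suffices to show that $\Lambda(\beta N-x_hx_{h'})\ge Q(x)$. If $N=0$, then $S\le1$ and both sides vanish. If $\beta N=1$, then $S=2$. Either the counted cells are $h,h'$ and both sides vanish, or the left side is $\Lambda$. If $\beta N\ge2$, the left side is at least $\Lambda$.

2) Suppose $\beta<0$, or $\beta=0$ and $a\ne0$. Then $\ell\ge G-3K^2=5K^2$, so $T(\ell)\ge25K^2\Lambda$. As $|\beta N|\le n^2\le K^2$, the other terms sum to at least $-(K^2+2)\Lambda$.

3) Suppose $\beta=0$ and $a=0$. Then $f_Q=T(R)-\Lambda x_hx_{h'}-Q(x)$. If $\rho\ne0$, then $|R|\ge5K$ and $T(R)\ge25\Lambda$, which suffices.

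If $\rho=0$, the main cells and $D=\delta(z)$ form a test. Hence $Q(x)\le T(D)$ and $0\le D\le K/4$. Put $\eta=x_h+x_{h'}-\zeta$. If $\eta\ge1$, then $T(R)\ge T(D+K)\ge T(D)+\Lambda$. If $\eta\le0$, then $x_hx_{h'}=0$ and $R\in\{D,D-K\}$, so $T(R)\ge T(D)$. □

For an admissible $Q$, let $\mathcal T$ be the family of matchings in $E$ that have at most $b$ main cells and satisfy $f_Q=0$. Let $U$ be the family of matchings formed by an arbitrary set of certificate cells together with

- either at most one counted cell (first type),
- or $h$, $h'$ and one counter (second type).

**PROPOSITION 2.**

(a) For $u\in U$, we have $f_Q(u,a)=T(\omega(a)-t)$ for an integer $t=t(u)$ in the range of Lemma 2.

(b) Let $X$ be a matching of counted cells with $2\le|X|\le b+2$, and put $A=X\cap E_0$. Suppose either that $X=\{h,h'\}$, or that $\{h,h'\}\not\subseteq X$ and $Q(A)=T(D)$ for some $(A,D)\in\mathcal A$. Then $X$, any $|X|-2$ counters and suitable certificate cells form a member of $\mathcal T$. If $X$ consists of idle cells, no certificate cell is needed.

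**PROOF.**
(a) On $U$ we have $\beta\in\{1,2\}$, $\beta N=x_hx_{h'}$ and $Q(x)=0$. Take $t=W\beta-R$.

(b) Here $\beta=0$ and $a=0$. For $X=\{h,h'\}$, take $z=0$ and $\zeta=1$. Then $R=K$ and $f_Q=\Lambda-\Lambda=0$. Otherwise let $z$ certify $(A,D)$ and take $\zeta=x_h+x_{h'}$. Then $R=D$ and $f_Q=T(D)-Q(A)=0$. □

**THEOREM 1.**
Let $\mathcal A$ be a $b$-encoded set of tests satisfying (2). For every admissible $Q$, the inequality $f_Q\ge0$ induces a facet of $P_n$. Distinct admissible vectors give distinct facets.

**PROOF.**
We apply Lemma 1 with $m'=m+600b$ and $w=301b$. By (2), $n-m'\ge2w+14$. Nonnegativity is Proposition 1, and $f_Q(\emptyset)=T(-2W)>0$.

*Condition (i).* Let $g$ vanish on $\mathcal T$. By Proposition 2(a) and Lemma 2(b), $g(u,\cdot)=\mu(u)f_Q(u,\cdot)$ for every $u\in U$. Comparing the coefficients of a product of two absorbers shows that $\mu(u)$ is a constant $\mu$.

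Thus $g'=g-\mu f_Q$ vanishes at $(u,a)$ for all $u\in U$ and all $a$. The family $U$ affinely spans the space of the non-absorber cells. So $g'$ contains no absorber, and it vanishes on $U$ and on $\mathcal T$.

The members of $U$ of the first type eliminate every monomial formed by certificate cells and at most one counted cell, including the constant. Therefore

$$g'=Q'(x)+\sum_\kappa x_\kappa\lambda_\kappa+\sum_{\{\kappa,\kappa'\}}\gamma_{\kappa\kappa'}x_\kappa x_{\kappa'}.$$

Here $Q'$ is a combination of pairs of counted cells, $\kappa,\kappa'$ are distinct counters, and $\lambda_\kappa$ is affine in the counted and certificate cells. The second type shows that $\lambda_\kappa$ contains no certificate cell, and that

$$Q'_{hh'}+\lambda_\kappa(\{h,h'\})=0.\tag{3}$$

So $g'$ does not depend on the certificate cells. We now use Proposition 2(b) four times.

- Take for $X$ a pair with at most one main cell. This gives $Q'_X=0$, so $Q'$ is supported on the pairs of $E_0$.
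- Take two idle cells and any third counted cell, with the counter $\kappa$. Then $\lambda_\kappa$ vanishes on all these triples, so it is a multiple of $S-3$. By (3) it is zero.
- Take four idle cells and two counters. This gives $\gamma_{\kappa\kappa'}=0$.
- Take $X=A$, where $|A|\ge2$ and the test $(A,D)$ is tight at $Q$. This gives $Q'(A)=0$.

As $Q$ is a vertex, the last equations force $Q'=0$. Hence $g=\mu f_Q$.

*Condition (ii).* The lines of $J$ meet at most four auxiliary cells. Let $\lambda$ be an affine function as in (ii). Let $u$ be empty, or a single counted or certificate cell avoiding $J$. Apply Lemma 2(a) with the absorbers on $J$ fixed to 0. It gives $\lambda(u,\cdot)=0$, so only counters can occur in $\lambda$. At least three idle cells avoid $J$. With any counter avoiding $J$, three such cells form a member of $\mathcal T$. Hence $\lambda=0$.

Finally, suppose that $Q_1$ and $Q_2$ give the same facet. Then $f_{Q_1}$ and $f_{Q_2}$ are proportional on $P_n$. They have the same nonzero value at the identity, so they are equal on $P_n$. Every pair in $E_0$ is the intersection with $E$ of a permutation, obtained by completing it with diagonal cells and spare lines. Hence $Q_1=Q_2$. □

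## 4. A family of facets and its separation

In this section $n$ is sufficiently large. We choose the parameters as follows.

- Put $\tau=\lceil\sqrt{\log n}\,\rceil$ and $q=2^\tau$.
- Let $s$ be the power of two with $\log n\le s<2\log n$, and put $p=q/s$.
- Let $r$ be the largest even integer with $q^{2r}s^{2\tau+1}\le n$, and put $k=q^{2r}$.
- Define $L$ by $2^L=p^r$, and put $B=2^L-1$.
- Put $g=\lfloor(1-1/s)n/(ks^{2\tau})\rfloor$ and $m=gks^{2\tau}$.

We have $r\le\tau=o(s)$, $g\ge s-1$, $L\le\log n\le p$ and $B\le\sqrt k$. Both $q$ and $s^{2\tau}=q^{2\log s}$ are $n^{o(1)}$. It follows that, for every constant $C$,

$$k=n^{1-o(1)},\qquad B=n^{1/2-o(1)},\qquad \frac ns\le n-m\le\frac{2n}s,\qquad kq^C=o(n/s).\tag{4}$$

Let $\Gamma=\mathbb F_q^2$ be the affine plane of order $q$. We identify $\Gamma$, as a set, with $\{0,1\}^{2\tau}$ and with $\{0,\dots,q^2-1\}$. We identify $\Gamma^r$ with $\{0,\dots,k-1\}$.

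**DEFINITION 3.**
Let $V=[g]\times[s]^{2\tau}$. Its elements are *words*, with coordinates numbered $0,\dots,2\tau$. Relabel $[m]$ as $\mathbb Z_m$ and enumerate the words from 0. If $a$ is word number $t$ and $u\in\Gamma^r$, then $(a,u)$ denotes row $kt+u$.

A *frame* is a quadruple $\Phi=(a,a',c,c')$ such that:

- $a,a'$ are words and $a$ is strictly smaller than $a'$ in every coordinate;
- $c,c'\in\mathbb Z_m$ are not multiples of $k$;
- the cyclic intervals $c+[0,q^2k)$ and $c'+[0,q^2k)$ are disjoint.

For $i\in\Gamma$, obtain $a^i,a'^i$ by exchanging between $a$ and $a'$ the coordinates $t\ge1$ with $i_t=1$. For $u,v\in\Gamma^r$, the cells of the frame are

$$e(i,u)=\big((a^i,u),\ c+ki+u\big),\qquad e'(i,v)=\big((a'^i,v),\ c'+ki+v\big).$$

The pairs $\{e(i,u),e'(i,v)\}$, with the same $i$ in both cells, are called *useful*.

**LEMMA 3.**

(a) The $2q^2k$ cells of a frame form a matching in $E_0$.

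(b) A useful pair comes from a unique $(\Phi,i,u,v)$. The only useful pairs among the cells of a frame are its own pairs $\{e(i,u),e'(i,v)\}$.

(c) There are $(1/2-o(1))n^4$ useful pairs.

**PROOF.**
(a) The $2q^2$ words $a^i,a'^i$ are distinct, so the rows are distinct. The columns are distinct by the interval condition. Modulo $k$, column minus row equals $c$ or $c'$, so no cell is diagonal.

(b) The two words of a useful pair differ in every coordinate, and $a^i$ is the one with the smaller coordinate 0. Their coordinatewise minimum and maximum are $a$ and $a'$. So the rows determine $a,a',i,u,v$, and the columns then determine $c,c'$.

Any other two cells of a frame have words that agree somewhere. Indeed, the $a^i$ all share coordinate 0, and so do the $a'^i$. Moreover $a^i$ and $a'^j$ agree in each coordinate $t$ with $i_t\ne j_t$.

(c) The triples $(a,a',i)$ correspond to the unordered couples of words differing everywhere. There are at least $\frac12|V|^2(1-1/g-2\tau/s)$ of them. There are $k^2$ choices of $(u,v)$ and at least $m^2(1-2/k-2q^2/|V|)$ choices of $(c,c')$. Since $k|V|=m=(1-o(1))n$, the count follows. □

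We write $Q(\Phi,i,u,v)$ for the entry of $Q$ on a useful pair.

**DEFINITION 4.**
Choose $p$ directions in $\Gamma$, numbered $0,\dots,p-1$. Let $\mathcal C$ be the space of real functions on $\Gamma$ that sum to zero on each of the $pq$ affine lines with these directions.

By Gaussian elimination, find $I\subseteq\Gamma$ such that restriction is an isomorphism $\mathcal C\to\mathbb R^I$. Then $|I|\ge q^2(1-1/s)$. Let $M$ be the matrix of the inverse map. Its entries are quotients of minors of a 0/1 matrix with $q^2$ columns, so their absolute values are at most $(q^2)!$.

A *check* is a subset of $\Gamma^{r+1}$ obtained by fixing all coordinates but one, and letting that one run through an affine line with a chosen direction. The functions summing to zero on all checks form the space $\mathcal C^{\otimes(r+1)}$.

Let $\mathcal Q$ be the space of vectors $Q$ that vanish outside the useful pairs and for which every function $(i,u)\mapsto Q(\Phi,i,u,v)$ lies in $\mathcal C^{\otimes(r+1)}$.

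A *block* is a triple $j=(\Phi,i,u)$ with $(i,u)\in I^{r+1}$. Put

$$\theta_j(Q)=\big(Q(\Phi,i,u,v)\big)_{v\in\Gamma^r}\in\mathbb R^k.$$

The vectors $\theta_j(Q)$ are free coordinates on $\mathcal Q$: one recovers $Q$ by applying $M^{\otimes(r+1)}$ for each $\Phi$ and $v$. Let $n_{\rm bl}$ be the number of blocks. Since $(1-1/s)^{r+1}\to1$, Lemma 3(c) gives

$$k\,n_{\rm bl}=(1/2-o(1))n^4.\tag{5}$$

Put $\Xi=\mathbb Z^k\cap[-B,B]^k$. The next lemma shows that a matching can evaluate any of these integer vectors on one block, without involving the other blocks.

**LEMMA 4.**
For every block $j=(\Phi,i,u)$ and every $\xi\in\Xi$, there is an explicit set $A(j,\xi)$ of cells of $\Phi$ such that

$$Q(A(j,\xi))=\theta_j(Q)\cdot\xi\qquad\text{for all }Q\in\mathcal Q.$$

**PROOF.**
For $o\in\Gamma$ and $1\le t\le p$, let $\mathrm{St}(o,t)$ be the union of the affine lines through $o$ in the first $t$ directions, with $o$ removed. A function $\gamma\in\mathcal C$ sums to $-t\gamma(o)$ on this set.

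For $0\le l\le L$, write $2^l=t_1\cdots t_r$ greedily, with powers of two $t_h\le p$. Put $U_l=\prod_{h=1}^r\mathrm{St}(u_h,t_h)$. As $r$ is even,

$$\sum_{u'\in U_l}Q(\Phi,i',u',v)=2^lQ(\Phi,i',u,v)\qquad\text{for all }i',v.$$

For $l<L$, let $I_l$ be the affine line through $i$ in direction $l$, with $i$ removed. Put $I_L=\{i\}$. These sets are disjoint. The sum of $Q(\Phi,i',u,v)$ over $i'\in I_l$ is $-Q(\Phi,i,u,v)$ for $l<L$, and $Q(\Phi,i,u,v)$ for $l=L$.

Write $\xi_v=2^L\xi_{v,L}-\sum_{l<L}2^l\xi_{v,l}$ with binary digits $\xi_{v,l}$, and define

$$A(j,\xi)=\bigcup_{l=0}^L\ \bigcup_{i'\in I_l}\Big(\{e(i',u'):u'\in U_l\}\cup\{e'(i',v):\xi_{v,l}=1\}\Big).$$

By Lemma 3(b),

$$Q(A(j,\xi))=\sum_v\sum_l\xi_{v,l}\sum_{i'\in I_l}\sum_{u'\in U_l}Q(\Phi,i',u',v)=\sum_v\xi_v\,Q(\Phi,i,u,v).\qquad\square$$

**DEFINITION 5.**
For $\xi\in\Xi$, put

$$\psi(\xi)=\sum_{u<v}(\xi_u-\xi_v)^2=k\sum_v\xi_v^2-\Big(\sum_v\xi_v\Big)^2,\qquad H(\xi)=T\big(n^9+\psi(\xi)\big).$$

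A *staircase* $\sigma$ is given by an ordering $v_0,\dots,v_{k-1}$ of the coordinates and an integer point $\xi^0$, with $\xi^0_{v_0}=\pm B$ and $-B\le\xi^0_v<B$ for $v\ne v_0$. Its vertices are

$$\xi^t=\xi^0+\mathbf 1_{v_1}+\dots+\mathbf 1_{v_t},\qquad0\le t<k.$$

There are $2(2B)^{k-1}k!$ staircases, and each is determined by its vertex set. The vertices of $\sigma$ form a basis of $\mathbb R^k$. We define $\theta^\sigma$ by the equations $\theta^\sigma\cdot\xi^t=H(\xi^t)$.

**LEMMA 5.**

(a) For $\xi\in\Xi$, we have $\theta^\sigma\cdot\xi\le H(\xi)$, with equality only at the vertices of $\sigma$. In particular the $\theta^\sigma$ are distinct, and their entries have absolute value at most $n^{19}$.

(b) Given $Y\in\mathbb R^k$, a staircase whose vertices generate a cone containing $Y$ can be found, together with its vector $\theta^\sigma$, in $O(k\log n)$ operations. This staircase maximizes $\theta^\sigma\cdot Y$, and

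$$\max_\sigma\ \theta^\sigma\cdot Y=\min\Big\{\sum_{\xi\in\Xi}\mu_\xi H(\xi):\ \mu\ge0,\ \sum_{\xi\in\Xi}\mu_\xi\,\xi=Y\Big\}.\tag{6}$$

**PROOF.**
(a) Write $\xi=\sum_t\mu_t\xi^t$ and $\bar\mu=\sum_t\mu_t$. Then $\bar\mu=\xi_{v_0}/\xi^0_{v_0}\in[-1,1]$. For $t\ge1$, we have $\sum_{t'\ge t}\mu_{t'}=\xi_{v_t}-\bar\mu\,\xi^0_{v_t}$. Hence $\sum_t|\mu_t|\le4kB\le n^2$.

For a function $F$, put $\Delta F=F(\xi)-\sum_t\mu_tF(\xi^t)$. Then

$$H(\xi)-\theta^\sigma\cdot\xi=(1-\bar\mu)\,T(n^9)+n^9\Delta\psi+\Delta(T\circ\psi).\tag{7}$$

On $\Xi$ we have $0\le\psi\le2k^2B^2\le n^3$. So $|\Delta\psi|\le2n^5$ and $|\Delta(T\circ\psi)|\le n^8$.

If $\bar\mu<1$, the first term of (7) is at least $T(n^9)/B\ge n^{17}$, and (7) is positive.

Suppose $\bar\mu=1$, so that $\Delta$ annihilates affine functions. On the vertices of $\sigma$, each difference $\xi_u-\xi_v$ takes exactly two consecutive values $d_{uv}$ and $d_{uv}+1$. The function $2\sum_{u<v}T(\xi_u-\xi_v-d_{uv})$ vanishes on these vertices and differs from $\psi$ by an affine function. Therefore

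$$\Delta\psi=2\sum_{u<v}T(\xi_u-\xi_v-d_{uv}),$$

which is a nonnegative integer. If it is zero, the terms containing $v_0$ show that $\xi-\xi^0$ is a 0/1 vector. The other terms show that this vector is nonincreasing along $v_1,\dots,v_{k-1}$. So $\xi$ is a vertex of $\sigma$. Otherwise (7) is at least $n^9-n^8>0$.

The bound on the entries follows by taking $\xi=\pm\mathbf 1_v$.

(b) For $Y=0$, any staircase will do. Otherwise put $Y'=BY/\|Y\|_\infty$ and choose $v_0$ with $|Y'_{v_0}|=B$. Put $\xi^0_{v_0}=Y'_{v_0}$, and $\xi^0_v=\min(\lfloor Y'_v\rfloor,B-1)$ for $v\ne v_0$. The floors are found by binary search. Order the coordinates $v\ne v_0$ by decreasing $Y'_v-\xi^0_v$. By Result 1, $Y'$ is a convex combination of the vertices of this staircase $\sigma$.

The values $H(\xi^t)$ are obtained by updating $\sum\xi_v$ and $\sum\xi_v^2$. Then $\theta^\sigma_{v_t}=H(\xi^t)-H(\xi^{t-1})$ for $t\ge1$, and the equation at $\xi^0$ gives $\theta^\sigma_{v_0}$.

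By (a), every value on the left of (6) is at most every value on the right. The staircase just found, with the representation of $Y$ by its vertices, gives equality. □

**DEFINITION 6.**
Let $\mathcal A$ consist of the following tests:

1. $(A,0)$, where $|A|\le1$ or $A$ is a pair in $E_0$ that is not useful;
2. $\big(\{e(i,u),e'(i,v):(i,u)\in Z\},\,0\big)$, for every frame, every $v\in\Gamma^r$ and every check $Z$;
3. $\big(A(j,\xi),\,n^9+\psi(\xi)\big)$, for every block $j$ and every $\xi\in\Xi$.

**LEMMA 6.**
For a sufficiently large integer constant $C$, the set $\mathcal A$ is $b$-encoded with $b=kq^C$. The functions $\rho$ and $\delta$ can be built in time polynomial in $n$.

**PROOF.**
Describe a test by a header of $O(\log n)$ bits and, for the third kind, the binary expansions of the $k$ numbers $\xi_v$. The header gives the kind of the test and its remaining data.

For $v\in\Gamma^r$, let *slice* $v$ consist of the main cells whose row has the form $(a,v)$. A test has at most $2q^2$ cells in each slice. They can be listed in time $q^{O(1)}$ from the header, $v$ and $\xi_v$, by the constructions above and because $\log n\le q$. The validity of a header can also be checked in time $q^{O(1)}$.

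Give the cells distinct numbers $\#e\in[n^2]$. Apply Result 3 to each slice and to each of the $O(k)$ arithmetic operations defining $\psi$. We obtain a circuit with $kq^{O(1)}$ gates that computes from a description:

- a bit telling whether the description is valid;
- the number $D$;
- the sums $\sum(\#e)^t$ over the cells of $A$ in slice $v$, for every $v$ and $0\le t\le2q^2$.

Let $z$ consist of the input bits, and of one output bit and one slack bit for each gate. Impose three groups of linear equations.

- For a gate with inputs $z_1,z_2$, output $z_3$ and slack $z_4$, impose $z_1+z_2+2z_3-z_4=2$. This has a binary solution $z_4$ exactly when $z_3=\mathrm{NAND}(z_1,z_2)$.
- Require the validity bit to be 1.
- For each $v$ and $t$, equate $\sum_{e\in\text{slice }v}(\#e)^tx_e$ with the corresponding number written in binary by the circuit.

By Newton's identities, a set of at most $2q^2$ numbers is determined by its cardinality and its first $2q^2$ power sums. Thus $z$ occurs in a binary solution exactly when it records the computation on a valid description, and then $x$ must be the matching described.

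Write the equations as $F_i=0$. There are $kq^{O(1)}$ of them, and on binary points $|F_i|<F$ for some integer $F=2^{q^{O(1)}}$. Hence $\rho=\sum_iF^{i}F_i$ vanishes exactly when all the $F_i$ do, and $|\rho|\le2^{kq^{O(1)}}$. Let $\delta(z)$ be the number $D$ written by the circuit. Adding unused variables to $z$ gives the stated value of $b$. □

For a choice $\boldsymbol\sigma=(\sigma_j)$ of one staircase for each block, let $Q_{\boldsymbol\sigma}$ be the vector of $\mathcal Q$ with $\theta_j(Q_{\boldsymbol\sigma})=\theta^{\sigma_j}$. Let $f_0$ be given by Definition 2 for the encoding of Lemma 6. Our family $\mathcal F_n$ consists of the inequalities

$$I_{\boldsymbol\sigma}\ \equiv\ \sum_{\{e,e'\}\text{ useful}}(Q_{\boldsymbol\sigma})_{ee'}\,y_{ee'}\ \le\ f_0(x,y).$$

**THEOREM 2.**
For all sufficiently large $n$, the inequalities of $\mathcal F_n$ induce pairwise distinct facets of $P_n$, and $|\mathcal F_n|=n^{(3/4-o(1))n^4}$.

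**PROOF.**
By (4) and Lemma 6, condition (2) holds. We check that each $Q_{\boldsymbol\sigma}$ is admissible.

By Lemma 5(a) and the bound on $M$, the sum of the absolute values of its entries is at most

$$n^4\cdot q^2k\cdot\big((q^2)!\big)^{r+1}\cdot n^{19}=2^{q^{O(1)}},$$

which is at most $2^b$ when the constant $C$ is large enough.

By Lemma 3(b), the tests of kinds 1 and 2, taken as equations, define exactly the space $\mathcal Q$. So they are tight at $Q_{\boldsymbol\sigma}$. On $\mathcal Q$, the tests of kind 3 read $\theta_j(Q)\cdot\xi\le H(\xi)$ by Lemma 4. They hold at $Q_{\boldsymbol\sigma}$ by Lemma 5(a). Those given by the vertices of $\sigma_j$ are tight and determine $\theta_j(Q)$. Hence $Q_{\boldsymbol\sigma}$ is a vertex.

The vectors $Q_{\boldsymbol\sigma}$ are distinct, so Theorem 1 gives distinct facets. By (4) and (5),

$$\log|\mathcal F_n|=n_{\rm bl}\log\big(2(2B)^{k-1}k!\big)=k\,n_{\rm bl}\big(\tfrac32-o(1)\big)\log n=\big(\tfrac34-o(1)\big)n^4\log n.\qquad\square$$

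We now turn to separation. The *violation* of $I_{\boldsymbol\sigma}$ at a point is its left side minus its right side.

**THEOREM 3.**
Let $n$ be sufficiently large.

(a) After a preprocessing that depends only on $n$ and takes polynomial time, the following problem is solved with $n^{4+o(1)}$ arithmetic operations and comparisons: given any rational point $(x,y)$, output a member of $\mathcal F_n$ of maximum violation, and this violation. All numbers have polynomial length, so the algorithm runs in polynomial time.

(b) The polyhedron defined by $\mathcal F_n$ is the projection of a polyhedron described by $n^{O(1)}$ variables and linear constraints.

**PROOF.**
(a) The preprocessing lists the frames and computes $I$, $M$ and the coefficients of $f_0$.

For each frame $\Phi$ and each $v$, apply the transpose of $M^{\otimes(r+1)}$ to the array $\big(y_{e(i,u)\,e'(i,v)}\big)_{(i,u)}$. Collect the results into one vector $Y_j\in\mathbb R^k$ for each block. Applying the $r+1$ tensor factors successively costs $O(rq^2)=n^{o(1)}$ operations per useful pair. The violation of $I_{\boldsymbol\sigma}$ is

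$$\sum_j\theta^{\sigma_j}\cdot Y_j-f_0(x,y).\tag{8}$$

The last term does not depend on $\boldsymbol\sigma$ and costs $O(n^4)$ operations. The other terms are maximized independently by Lemma 5(b), with $O(k\,n_{\rm bl}\log n)=O(n^4\log n)$ operations in all. Applying $M^{\otimes(r+1)}$ then produces the coefficients of the chosen inequality.

The $Y_j$ and $f_0(x,y)$ are affine in the input, with coefficients of polynomial length. The other numbers arise from a scaling, roundings and linear combinations. So all lengths are polynomial.

(b) By (6) and (8), a point satisfies $\mathcal F_n$ if and only if there are numbers $\mu_{j,\xi}\ge0$ with

$$\sum_\xi\mu_{j,\xi}\,\xi=Y_j\ \text{ for all }j,\qquad\sum_{j,\xi}\mu_{j,\xi}H(\xi)\le f_0(x,y).$$

Consider the layered network with nodes $\big(t,\sum_{v<t}\xi_v,\sum_{v<t}\xi_v^2\big)$, for $0\le t\le k$ and $\xi\in\Xi$. An arc from layer $t$ to layer $t+1$ chooses the value of $\xi_t$. This network has polynomial size. Its paths from $(0,0,0)$ to the last layer correspond to the points of $\Xi$, and $H(\xi)$ depends only on the last node of the path.

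For each $j$, replace $(\mu_{j,\xi})_\xi$ by a nonnegative flow from $(0,0,0)$ to the last layer. Every such flow decomposes into paths, and the sums above are linear functions of the arc flows. This gives the required formulation. □

It remains to justify that the exponent in Theorem 2 is the best possible. We use the classical method of counting facets by volume, attributed to Bárány (see Ziegler 2000).

**PROPOSITION 3.**
Every family of facets of $P_n$ has at most $n^{(3/4+o(1))n^4}$ members.

**PROOF.**
Let $d=\dim(P_n)\le(1/2+o(1))n^4$. Project $P_n$ injectively on $d$ of its coordinates. The image $P'$ is a full-dimensional 0/1 polytope with $n!$ vertices, each of Euclidean norm at most $n$.

Triangulate $P'$ using its vertices. Each simplex has volume at least $1/d!$, and each facet of $P'$ contains a facet of some simplex. By Result 4, the number of facets is at most

$$(d+1)\,d!\,\operatorname{vol}(P')\le(d+1)\Big(Cn\sqrt{\log(1+n!)}\Big)^d=n^{(3/2+o(1))d}.\qquad\square$$

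## 5. Conclusion

For sufficiently large $n$, we have obtained:

- an explicit family of $n^{(3/4-o(1))n^4}$ facets of $P_n$, compared with $2^{n+O(\log n)}$ for the family of Billionnet, Elloumi and Faye;
- an exact separation algorithm using $n^{4+o(1)}$ arithmetic operations after preprocessing, compared with $O(n^6)$;
- an extended formulation of polynomial size for the whole family.

Thus, on the logarithmic scale, requiring polynomial separation does not limit the size of a family of facets of $P_n$.

The result is asymptotic. The construction needs very large $n$, the coefficients have up to $n^{1-o(1)}$ bits, and we make no claim about the quality of the resulting lower bounds. It remains open whether a separable family of comparable size exists with polynomially bounded integer coefficients.

## References

N. Alon, A. Moitra, B. Sudakov. *Nearly complete graphs decomposable into large induced matchings and their applications*. arXiv:1111.0253 (2011).

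S. Arora, B. Barak. *Computational complexity: a modern approach*. Cambridge University Press (2009).

P. Aurora, S.K. Mehta. *New facets of the QAP-polytope*. arXiv:1409.0667 (2014).

P. Aurora, H.R. Tiwary. *On the complexity of some facet-defining inequalities of the QAP-polytope*. arXiv:2010.06401 (2020).

E. Balas, M. Fischetti. *A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets*. Mathematical Programming 58 (1993) 325-352.

I. Bárány, Z. Füredi. *Approximation of the sphere by polytopes having few vertices*. Proceedings of the American Mathematical Society 102 (1988) 651-659.

A. Billionnet, S. Elloumi, A. Faye. *The quadratic assignment polytope*. Manuscript, CEDRIC.

A. Blanchard, S. Elloumi, A. Faye, N. Wicker. *Un algorithme de génération de coupes pour le problème de l'affectation quadratique*. INFOR 41 (2003) 35-49.

E. Boros, P.L. Hammer. *Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions*. Mathematics of Operations Research 18 (1993) 245-253.

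B. Carl, A. Pajor. *Gelfand numbers of operators with values in a Hilbert space*. Inventiones Mathematicae 94 (1988) 479-504.

F. Castillo, L. Ferroni. *Almost factorial many facets for 0/1-polytopes*. arXiv:2608.27247 (2026).

H. Freudenthal. *Simplizialzerlegungen von beschränkter Flachheit*. Annals of Mathematics 43 (1942) 580-582.

D. Hou, T.P.D. Nguyen, K.-C. Toh. *QUADS: an SDP-based branch-and-bound solver for the quadratic assignment problem*. arXiv:2611.37131 (2026).

M. Jünger, V. Kaibel. *The QAP-polytope and the star transformation*. Discrete Applied Mathematics 111 (2001a) 283-306.

M. Jünger, V. Kaibel. *Box-inequalities for quadratic assignment polytopes*. Mathematical Programming 91 (2001b) 175-197.

J.L. Massey. *Threshold decoding*. MIT Press (1963).

M. Padberg, M.P. Rijal. *Location, scheduling, design and integer programming*. Kluwer (1996).

G.M. Ziegler. *Lectures on 0/1-polytopes*. In: Polytopes, combinatorics and computation, DMV Seminar 29, Birkhäuser (2000) 1-41.
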